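# The Exact Minimax Variance of Mendelian Randomization with Many Correlated Weak Instruments and Unknown Sample Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mendelian randomization (MR) is often carried out with summary statistics whose errors are correlated to an unknown degree, because the exposure and outcome studies share participants or population structure. With many weak instruments, existing remedies need an independent third sample, a known error correlation, or a model for the genetic effects. We determine what can be achieved in this problem. Under a generic continuity condition, for every linkage disequilibrium (LD) matrix of bounded norm and every class of genetic architectures, the minimax variance of the causal effect is asymptotically the reciprocal of $H-d/(1-d/q)$. Here $H$ is the total instrument strength, $q$ is the effective number of instruments, and $d$ is the minimax error of polygenic prediction over the class. The lower bound holds for all estimators. It is attained by an estimating equation that turns a predictor fitted to the same data into an instrument. Consequently, the third sample is dispensable exactly when some predictor improves on James–Stein shrinkage by a constant factor. Any positive fraction of null variants suffices under well-conditioned LD. For dense independent effects, the information is of the order of the total LD, so pruning removes it.

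*Keywords:* Causal inference, Linkage disequilibrium, Minimax risk, Polygenic prediction, Sample overlap, Weak instrumental variables.

## 1 Introduction

Mendelian randomization (MR) estimates the effect of an exposure on an outcome by treating single nucleotide polymorphisms (SNPs) as instrumental variables (IVs). Most of the heritability of a complex trait is spread over correlated SNPs with small effects, so an efficient analysis has to use many weak IVs. The largest association studies also draw on the same few biobanks. Their estimation errors are therefore correlated, by an amount that summary statistics do not report. This *sample structure* produces a bias that accumulates over the SNPs.

Several methods remove the weak IV bias when the error covariance is known. RAPS (Zhao et al., 2020) and dIVW (Ye et al., 2021) do so for independent SNPs and independent samples. Zhao et al. (2019) gain efficiency by empirical Bayes shrinkage. Ma et al. (2023) remove the winner's curse by randomization, and Liu et al. (2026) extend their method to correlated errors. The latter work, like MR-APSS (Hu et al., 2022), obtains the error covariance from LD score regression (Bulik-Sullivan et al., 2015). This step relies on a heritability model, and Liu et al. treat its output as known.

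The debiased estimating equation method (DEEM) of Wang, Zhang and Lin (2024) allows correlated SNPs, balanced pleiotropy and an unknown error correlation. It learns that correlation with the help of an independent supplemental exposure sample. Its authors note that neither of their estimating equations (EEs) need be efficient. They leave open how to avoid the supplemental sample and how to allow direct effects that are not i.i.d.

The problem also has a classical special case. For independent SNPs with i.i.d. effects, it is errors-in-variables regression with unknown error covariance. Reiersøl (1950) showed that the slope is identified when the effects are not normal, and Bickel and Ritov (1987) found the efficiency bound. That theory rests on independent, identically distributed coordinates. It does not cover LD, or general classes of fixed, sparse or heterogeneous effects.

In this paper we solve the estimation problem for the design of Wang et al. (2024), with or without a supplemental sample. We make four contributions.

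First, we show that for an arbitrary class of genetic architectures,

$$
\text{minimax variance of the causal effect}\ \sim\ \Big\{H-\frac{d}{1-d/q}\Big\}^{-1}.\tag{1}
$$

The class enters only through its minimax prediction error $d$. It need not be convex, symmetric or of product form. Thus exact minimax results for estimating a normal mean translate into exact results for MR.

Second, we give an EE that converts a polygenic predictor into an MR estimator. The predictor may be fitted to the same data, and no model for the effects has to be correct.

Third, we prove a matching lower bound for every distribution of the effects, with no independence assumption.

Fourth, we characterize when the supplemental sample is needed. In particular, LD is more than a source of efficiency. It can be the only source of information about the causal effect.

Some ingredients have precedents. Trace-free quadratic moments go back to Nagar (1959). Divergence-free denoisers are used in message passing (Ma and Ping, 2017). Tachella et al. (2024) showed that, for a given prior, the best denoiser with zero expected divergence has error of the form $d/(1-d/q)$. Our randomization follows Tian and Taylor (2018), Ma et al. (2023) and Liu et al. (2026). What is new is that this expression is the exact limit, over all procedures, for estimating a causal effect.

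Section 2 presents the estimator and the main theorem. Section 3 treats general error covariances and estimated LD. Section 4 evaluates (1) for several architectures, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 The Minimax Variance

### 2.1 Set-up

Let $R$ be the LD matrix of $p$ standardized SNPs. It may be singular. Write $R=L^{\mathsf T}L$, where $L$ is $r\times p$ and $r=\operatorname{rank}R$. We use the normal summary-statistic model of Wang et al. (2024), in which all error covariances are proportional to $R$. Multiplying the exposure, outcome and supplemental z-scores by $(LL^{\mathsf T})^{-1}L$ gives

$$
x=\mu+e_1,\qquad y=\beta x+Lu+e_2,\qquad \tilde x=\sqrt s\,\mu+e_3,\qquad \mu=L\alpha .\tag{2}
$$

Here $\beta$ is the rescaled causal effect, $\alpha$ contains the joint effects of the SNPs on the exposure, and $u$ contains their direct effects on the outcome. The known constant $s\ge0$ is the relative size of the supplemental sample. The value $s=0$ means that there is none.

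**Assumption 1.** The vectors $(e_1,e_2)$, $e_3$ and $u$ are independent, and $e_3\sim N(0,I_r)$. The pairs $(e_{1i},e_{2i})$ are i.i.d. $N(0,\Omega)$ with unknown

$$
\Omega=\begin{pmatrix}\omega&\rho\\ \rho&\sigma^2\end{pmatrix}\preceq I_2 .
$$

The law of $u$ is unknown, with $E(u)=0$ and $\operatorname{cov}(u)\preceq\tau I_p$.

The unknown $\Omega$ covers one-sample designs, partial overlap, and stratification whose covariance is proportional to $R$. Any known bound on $\Omega$ can be put in this form by rescaling. The direct effects may be dependent, heteroscedastic and non-normal.

Define

$$
V=I_r+\tau LL^{\mathsf T},\qquad W=V^{-1},\qquad \|a\|_W^2=a^{\mathsf T}Wa,\qquad q=\operatorname{tr}W .
$$

Without pleiotropy, $W=I_r$ and $q=r$. All quantities except $s$ may depend on an index $n\to\infty$. The following condition is assumed throughout.

**Condition 1.** The numbers $\|R\|$ and $\tau$ are bounded, $H\to\infty$, and $H=O(q)$.

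An *architecture class* is any nonempty set $\Theta\subset\mathbb R^r$ with $\sup_{\mu\in\Theta}\big|\|\mu\|_W^2/H-1\big|\to0$. When $\tau=0$, the strength $H$ is roughly the sample size times the heritability. Then $H=O(q)$ says that the mean $F$-statistic is bounded. An oracle who knew $\mu$ could estimate $\beta$ with variance $1/H$.

Our criterion is the truncated quadratic risk

$$
\mathcal R_n(T)=\inf_{\hat\beta}\ \sup\ E\min\{H(\hat\beta-\beta)^2,\,T\}.
$$

The infimum is over all estimators, possibly randomized. The supremum is over $\beta\in\mathbb R$, $\mu\in\Theta$ and everything allowed by Assumption 1. We say that the *limiting minimax risk* is $\ell$ if $\liminf_n\mathcal R_n(T)$ and $\limsup_n\mathcal R_n(T)$ both tend to $\ell$ as $T\to\infty$.

The associated prediction problem involves neither the outcome nor the sample structure. Its minimax risk at precision $\kappa$ is

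$$
d(\kappa)=\inf_f\ \sup_{\mu\in\Theta}\ E\|f(\mu+\kappa^{-1/2}Z)-\mu\|_W^2,\qquad Z\sim N(0,I_r).
$$

When $\tau=0$ and $f=L\hat\alpha$, the loss is $(\hat\alpha-\alpha)^{\mathsf T}R(\hat\alpha-\alpha)$, the out-of-sample error of a polygenic score. We write $d_\pi(\kappa)$ for the Bayes risk under a prior $\pi$. Finally, let

$$
\mathcal I_v(d)=H-\frac{d}{1-d/(vq)},\qquad \mathcal I=\mathcal I_1 .
$$

### 2.2 The Divergence-Free Estimating Equation

Consider an EE $g^{\mathsf T}(y-\beta x)=0$ whose instrument $g$ is computed from $x$. By Stein's identity, its mean at the true $\beta$ is $\rho\,E(\operatorname{div}g)$. This term contains both the weak IV bias and the winner's curse. Since $\rho$ is unknown, we remove the divergence.

Draw an independent $z\sim N(0,I_r)$, choose $t>0$, and put $x'=x+tz$. The noise level of $x'$ is $v=\omega+t^2$. Let $f=f(x',\tilde x)$ be a predictor of $\mu$, with Jacobian $J$ with respect to $x'$. Define

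$$
b=\operatorname{tr}(WJ)/q,\qquad g=W(f-bx').\tag{3}
$$

We solve the EE once to estimate $\rho$, and then use $z$ as a control variate:

$$
\tilde\beta=\frac{y^{\mathsf T}g}{x^{\mathsf T}g},\qquad
\hat\rho=\frac{x^{\mathsf T}W(y-\tilde\beta x)}{q},\qquad
\hat\beta=\frac{y^{\mathsf T}g-(\hat\rho/t)\,z^{\mathsf T}g}{x^{\mathsf T}g}.\tag{4}
$$

Let $\hat I=(x^{\mathsf T}g)^2/(g^{\mathsf T}Vg)$. A ratio with zero denominator is set to zero.

Call $f$ *stable* if, for a constant $K$, it is $K$-Lipschitz and $\|J\|_F^2\le KH$ almost everywhere. When $H\asymp q$, the second requirement follows from the first. Ridge, lasso and all other convex penalized least-squares fits are then stable.

**Theorem 1.** *Let $t$ be nonrandom and bounded away from zero and infinity. Let $f$ be stable, and suppose that for some constant $c>0$,*

$$
\sup_{\mu\in\Theta}E\|f-\mu\|_W^2\le d\le \frac{Hvq}{H+vq}-cH.\tag{5}
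$$

*Then the following statements hold uniformly in the parameters.*

*(i) The vector $\zeta=Lu+e_2-\rho z/t$ is independent of $g$, and*

$$
\hat\beta-\beta=\frac{\zeta^{\mathsf T}g}{\mu^{\mathsf T}g}+o_P(H^{-1/2}),\qquad \hat I\ge\mathcal I_v(d)-o_P(H).
$$

*(ii) If $v\ge1$, then for every $T$,*

$$
E\min\{H(\hat\beta-\beta)^2,T\}\le H/\mathcal I_v(d)+o(1).
$$

*If also $u$ is normal or zero, then $\hat\beta\pm\Phi^{-1}(1-a/2)\,\hat I^{-1/2}$ has asymptotic coverage at least $1-a$.*

*(iii) If (5) holds at a fixed noise level $v>1$, then the risk bound in (ii) is attained with a data-driven $t$ that does not use $\omega$.*

The fraction in (5) is the risk of the best scalar multiple of $x'$, which is the James–Stein benchmark. So (5) asks only that the predictor beat this benchmark by a constant factor. The choice $t=1$ always ensures $v\ge1$.

### 2.3 The Lower Bound and the Main Theorem

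The next result shows that no other use of the data does better.

**Theorem 2.** *Let $\mu\sim\pi$, where $\pi$ is any distribution with $E_\pi\|\mu\|_W^2/H\to1$. For fixed $\epsilon,T>0$,*

$$
\inf_{\hat\beta}\ \sup\ E_\pi\min\{H(\hat\beta-\beta)^2,T\}\ \ge\ \Big[\frac{\mathcal I\{d_\pi(1+s+\epsilon)\}}{H}+\frac{40}{T}\Big]^{-1}-o(1).
$$

*The supremum is over $|\beta|\le\frac12(T/H)^{1/2}$, $\Omega\preceq I_2$, and i.i.d. centered normal direct effects with variance at most $\tau$.*

The proof moves $\beta$ and $\rho$ together along their least distinguishable direction. The likelihood does not factorize over SNPs, so the usual local expansion is unavailable. We show instead that, at a suitably chosen noise level, the experiment is close in total variation to a normal regression.

**Theorem 3.** *Let $\Theta$ be any architecture class. Suppose that $H/q\to h\in[0,\infty)$, and that $d(\kappa_n)/H\to\delta$ whenever $\kappa_n\to1+s$. Then the limiting minimax risk is $1/\iota$, where*

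$$
\iota=1-\frac{\delta}{1-h\delta}
$$

*and $1/0=\infty$. In particular, $\beta$ can be estimated with asymptotic variance of order $1/H$ if and only if $\delta<1/(1+h)$.*

**Remark 1.** The condition on $d$ excludes only a jump of the prediction risk exactly at the available precision. Since $d$ is monotone, Helly's theorem shows that every sequence of classes has a subsequence along which the condition holds for all but countably many $s$.

**Remark 2.** The information can be written as

$$
\mathcal I(d)=(H-d)-\frac{d^2}{q-d}.
$$

The first term is the signal captured by the best predictor. It is familiar from conditional score theory with known error covariance (Lindsay, 1985; Zhao et al., 2019). The second term is due to the unknown sample structure, and it is of leading order when $d\asymp q$. Theorem 2 applies to every procedure based on these summary statistics, including those that first estimate $\rho$ by LD score regression.

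## 3 Extensions

### 3.1 General Error Covariance

The constant in Theorem 3 is a worst case over $\Omega\preceq I_2$. With valid instruments and no supplemental sample, it yields the local bound at every causal effect and every strength of confounding.

**Theorem 4.** *Let $s=\tau=0$. Fix $\beta_0$ and a positive definite $\Omega_0$ with entries $\omega_0,\rho_0,\sigma_0^2$, and put $\omega_*=\omega_0-\rho_0^2/\sigma_0^2$. Suppose that $H/r\to h$, and that $d(\kappa_n)/H\to\delta$ whenever $\kappa_n\to1/\omega_*$. Let the parameters range over*

$$
|\beta-\beta_0|\le H^{-1/4},\qquad \Omega\preceq\Omega_0,\qquad \mu\in\{a\mu':\mu'\in\Theta,\ |a-1|\le H^{-1/5}\}.
$$

*Then the limiting minimax risk is $\sigma_0^2\{1-\delta/(1-h\delta/\omega_*)\}^{-1}$.*

### 3.2 Estimated LD

Suppose that an estimate $\hat R=\hat L^{\mathsf T}\hat L$, independent of the summary statistics, satisfies

$$
(1-\eta)\hat R\preceq R\preceq(1+\eta)\hat R,\qquad\eta\to0.
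$$

We condition on $\hat R$ and use $\hat L$ in place of $L$ in the transformation and in $V$. Then $R=\hat L^{\mathsf T}\Sigma\hat L$ with $\|\Sigma-I\|\le\eta$. Model (2) holds with $\Sigma\hat L$ in place of $L$, and with $\Sigma$ in place of $I_r$ in the error covariances.

Only one trace has to be estimated accurately. Let $\xi_1,\dots,\xi_m$ be the transformed standardized genotypes of $m$ further independent individuals, so that $E(\xi_i\xi_i^{\mathsf T})=\Sigma$. Put $\hat\Sigma=m^{-1}\sum_i\xi_i\xi_i^{\mathsf T}$. In (3), take

$$
b=\operatorname{tr}(\hat\Sigma WJ)/\operatorname{tr}(\hat\Sigma W).
$$

In (4), replace $z^{\mathsf T}g$ by $z^{\mathsf T}g-t\operatorname{tr}\{W(J-bI)\}$.

**Theorem 5.** *Suppose that $\operatorname{var}(\xi_1^{\mathsf T}A\xi_1)\le\nu\|A\|_F^2$ for all $A$, with $\nu/m\to0$. Then parts (i) and (ii) of Theorem 1 hold for the modified estimator, with $\zeta$ replaced by its residual from linear regression on $x'-\mu$.*

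For example, let the LD blocks be independent, and suppose that each block's genotype vector $G_k$ and LD matrix $R_k$ satisfy $G_k^{\mathsf T}R_k^{+}G_k\le B$. The blockwise sample second-moment matrix of $m$ individuals has $\eta=O_P\{(B\log p/m)^{1/2}\}$ by the matrix Chernoff bound (Tropp, 2012). Expanding the quadratic form by blocks gives $\nu=O(B)$. Hence $m\gg B\log p$ suffices. The sufficient conditions given for DEEM require a panel much larger than the number of selected SNPs times the block size.

## 4 Consequences for Specific Architectures

### 4.1 Unrestricted Effects

**Corollary 1.** *Let $\tau=0$, $H/r\to h>0$ and $\Theta=\{\mu:|\|\mu\|^2-H|\le H^{3/4}\}$. The limiting minimax risk is $1+1/(sh)$. For $s>0$, it is attained by $\tilde x^{\mathsf T}y/\tilde x^{\mathsf T}x$.*

This ratio solves the supplemental EE of DEEM, with working matrix $R$ and no selection. So when nothing is known about the effects, the supplemental sample is necessary and that EE is minimax.

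### 4.2 Null Variants

**Corollary 2.** *(i) Suppose that $s=0$, $H\asymp p$ and $\|R^{-1}\|$ is bounded. Suppose that, for a constant $\pi_0>0$, every $\alpha$ with $L\alpha\in\Theta$ has at least $\pi_0p$ zero entries. Then $\sup_T\limsup_n\mathcal R_n(T)<\infty$.*

*(ii) Let $R=I$ and $\tau=0$, and let $\Theta$ consist of the vectors with at most $k$ nonzero entries and squared norm $H$. Suppose that $k\to\infty$, $k/p\to0$ and $2k\log(p/k)/H\to\theta\in(0,\infty)$. Then Theorem 3 holds with $\iota=\max\{0,\,1-\theta/(1+s)\}$.*

In part (i), the effects are fixed and otherwise arbitrary, and the null SNPs are not identified in advance. Even one percent of null SNPs makes the supplemental sample unnecessary for the parametric rate.

### 4.3 Dense Independent Effects

Let $H\asymp p$, and write $\Lambda_w=L\operatorname{diag}(w)L^{\mathsf T}$. Let $\mathcal V$ be a nonempty compact convex set of vectors $w\in[0,C]^p$ with $\operatorname{tr}(W\Lambda_w)=H$. Suppose that the $\alpha_j$ are independent, with mean zero, variance vector $w\in\mathcal V$ and fourth moments at most $3C^2$. The risk is now averaged over $\alpha$ and maximized over all such laws. The largest choice of $\mathcal V$ imposes no heritability model. Put

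$$
d^*=\max_{w\in\mathcal V}\operatorname{tr}\big[W\Lambda_w\{I+(1+s)\Lambda_w\}^{-1}\big].
$$

**Corollary 3.** *(i) If $\mathcal I(d^*)/H\to\iota$, then the limiting minimax risk is $1/\iota$. When $\iota>0$, it is approached by (4), as $v\downarrow1$, with the ridge predictor for the maximizing $w$.*

*(ii) If $s=0$, $R$ is nonsingular and $\mathcal V$ contains a constant vector, then*

$$
\mathcal I(d^*)\asymp\sum_{i\ne j}R_{ij}^2 .
$$

Thus, for this class, pruning to uncorrelated SNPs removes all the information. For an exact example, let $s=\tau=0$ and $H/p\to h$, let the variances be equal, and let the SNPs form uncorrelated pairs with within-pair correlation $\varrho$. Direct calculation gives $\iota=\varrho^2h/(1+h)$. This is the fraction $\varrho^2$ of the information that the estimator in Corollary 1 obtains from an independent study of equal size.

## 5 Discussions

Formula (1) reduces MR under unknown sample structure to polygenic prediction. By Theorem 1, a better predictor gives a better guarantee for the causal estimate. By Theorem 2, nothing else improves the minimax variance.

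The results have several limits. We work in the normal summary-statistic model. We do not cover correlated pleiotropy, or stratification whose covariance is not proportional to $R$. With pleiotropy or a supplemental sample, the constant is a worst case over the stated covariance bounds, and a smaller variance may be possible at particular interior points. When $\iota=0$, slower rates may remain attainable, and we do not determine them.

The estimator (4) is explicit once a predictor is given. However, the near-minimax predictor used for an arbitrary class depends on that class and need not be computable in polynomial time. The Wald interval is justified here only for normal or absent direct effects. We have not studied finite-sample performance.

## Appendix

### A1 Notations and Standard Facts

Let $\langle a,a'\rangle_W=a^{\mathsf T}Wa'$. By Condition 1, $cI\preceq W\preceq I$ for a constant $c>0$, and $q\asymp r\asymp p$. Throughout, $Z$ denotes a standard normal vector. We use the following facts.

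**(F1)** For a Lipschitz vector field $F$, the variable $Z^{\mathsf T}F(Z)-\operatorname{div}F(Z)$ has mean zero and second moment at most $E\|F\|^2+E\|\nabla F\|_F^2$ (Stein, 1981; Bellec and Zhang, 2021).

**(F2)** A $K$-Lipschitz function of $Z$ has variance at most $K^2$. Also, $\Pr(Z\in A)\Pr\{\operatorname{dist}(Z,A)\ge a\}\le e^{-a^2/4}$ (Ledoux, 2001).

**(F3)** Let $X$ be square integrable, and let $M(\theta)$ be its minimum mean squared error given $\sqrt\theta X+Z$. The mutual information between $X$ and $\sqrt\theta X+Z$ is $\frac12\int_0^\theta M$ (Guo et al., 2005).

**(F4)** In a regular scalar model with Fisher information at most $I$, the squared-cosine prior on $[-a,a]$ has Bayes quadratic risk at least $(I+10/a^2)^{-1}$. This is the van Trees inequality (Gill and Levit, 1995).

**(F5)** For bounded $\Theta$, the risk $d(\kappa)$ is the supremum of $d_\pi(\kappa)$ over priors on $\Theta$. This is the minimax theorem (Johnstone, 2019, Chapter 4).

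**(F6)** A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant (Kirszbraun, 1934).

### A2 Proofs

#### A2.1 Proofs of the Results in Section 2.2

**Proof of Theorem 1.** Write $e'=e_1+tz$, $k=f-bx'$ and $D=W(J-bI)$. Then $g=Wk$ and $\operatorname{tr}D=0$. Since $\operatorname{tr}W^2\le q$,

$$
|b|\le\|J\|_F/\sqrt q=O(\sqrt{H/q}).
$$

Also $E\|f\|^2=O(H)$ and $E\|x'\|^2=O(q)$. Hence $\|g\|=O_P(\sqrt H)$.

*Step 1: the instrument is nearly orthogonal to the noise.* Let $(a,e')$ be centered, jointly normal and independent of $e_3$. Put $S=\operatorname{cov}(e')$, and suppose that $Q=\operatorname{cov}(a,e')$ is symmetric. Then $a_0=a-QS^{-1}e'$ is independent of $(x',\tilde x)$.

Apply (F1), conditionally on $e_3$, to $Z=S^{-1/2}e'$ and $F=S^{-1/2}QWf$. This gives

$$
(a-a_0)^{\mathsf T}Wf=\operatorname{tr}(QWJ)+O_P(\|Q\|\sqrt H).
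$$

With $x'$ in place of $f$, it gives $(a-a_0)^{\mathsf T}Wx'=\operatorname{tr}(QW)+O_P(\|Q\|\sqrt q)$. Subtracting $b$ times the second relation from the first yields

$$
a^{\mathsf T}g=a_0^{\mathsf T}g+\operatorname{tr}(QD)+O_P(\|Q\|\sqrt H).\tag{A1}
$$

For $a=e_1,e_2,z$, the matrix $Q$ is a bounded multiple of $I$, so the trace vanishes. A centered vector that is independent of $g$ and has bounded covariance has inner product $O_P(\sqrt H)$ with $g$. This applies to $a_0$ and to $Lu$. Therefore

$$
e_1^{\mathsf T}g,\quad e_2^{\mathsf T}g,\quad z^{\mathsf T}g,\quad (Lu)^{\mathsf T}g\quad\text{are all }O_P(\sqrt H).\tag{A2}
$$

*Step 2: the instrument is strong.* By (F2), $\|f-\mu\|_W^2\le d+o_P(H)$. Decompose

$$
f-\mu=\{k-(1-b)\mu\}+be'.
$$

The terms $b\langle e',k\rangle_W$ and $b(1-b)\langle e',\mu\rangle_W$ are $o_P(H)$, and $b^2\|e'\|_W^2=b^2vq+o_P(H)$. Hence

$$
\|k-(1-b)\mu\|_W^2+b^2vq\le d+o_P(H).\tag{A3}
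$$

Define

$$
\psi(A)=\min_{b'}\{(1-b')^2A+b'^2vq\}=\frac{Avq}{A+vq}.
$$

On $[0,2H]$, the derivative of $\psi$ is at most one and is bounded away from zero. By (5),

$$
\mathcal I_v(d)=H-\psi^{-1}(d)\ge\psi(H)-d\ge cH.
$$

The triangle inequality and (A3) give $\psi(\|\mu\|_W^2)^{1/2}\le\|k\|_W+\{d+o_P(H)\}^{1/2}$. By (5), there is a constant $c'>0$ such that $\|k\|_W\ge c'\sqrt H$ with probability tending to one.

Let $I_0=\langle\mu,k\rangle_W^2/\|k\|_W^2=(\mu^{\mathsf T}g)^2/(g^{\mathsf T}Vg)$. The squared $W$-distance from $\mu$ to the line spanned by $k$ is $A=\|\mu\|_W^2-I_0$. Thus the left side of (A3) is at least $(1-b)^2A+b^2vq\ge\psi(A)$. Inverting $\psi$ gives

$$
I_0\ge\mathcal I_v(d)-o_P(H).\tag{A4}
$$

It follows that $|\mu^{\mathsf T}g|=I_0^{1/2}\|k\|_W$ is at least a constant multiple of $H$, with probability tending to one. By (A2), $x^{\mathsf T}g/\mu^{\mathsf T}g\to1$ in probability. This proves the claim about $\hat I$.

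*Step 3: parts (i) and (ii).* By (A2), $\tilde\beta-\beta=O_P(H^{-1/2})$. Hence

$$
\hat\rho=\frac{\langle x,Lu+e_2\rangle_W}{q}-(\tilde\beta-\beta)\frac{\|x\|_W^2}{q}=\rho+o_P(1).
$$

From (4) and (A2),

$$
(\hat\beta-\beta)\,x^{\mathsf T}g=\zeta^{\mathsf T}g-(\hat\rho-\rho)z^{\mathsf T}g/t=\zeta^{\mathsf T}g+o_P(\sqrt H).
$$

Since $\operatorname{cov}(e_2-\rho z/t,\ e_1+tz)=0$, the vector $\zeta$ is independent of $(x',\tilde x)$. This proves (i).

If $v\ge1$, then $\Omega\preceq I_2$ gives $\rho^2\le(1-\omega)(1-\sigma^2)\le t^2(1-\sigma^2)$. Therefore

$$
\operatorname{cov}(\zeta)\preceq(\sigma^2+\rho^2/t^2)I+\tau LL^{\mathsf T}\preceq V.
$$

Given $g$, the leading term in (i) has mean zero and variance at most $1/I_0$. The truncated loss is bounded and uniformly continuous, so (A4) gives the risk bound. If $u$ is normal or zero, the leading term is conditionally normal, which gives the coverage. All the bounds used above are uniform in the parameters.

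*Step 4: part (iii).* Let $\hat\omega=\min\{1,(\|x\|_W^2-H)/q\}$. Uniformly in the parameters,

$$
E|\hat\omega-\omega|=o(H/q)+O(q^{-1/2})=o(\sqrt{H/q}).
$$

Choose $\epsilon_n=o(\sqrt{H/q})$ such that this bound is $o(\epsilon_n)$. Take $t^2=v-\hat\omega+\epsilon_nU$, where $U$ is independent and uniform on $[0,1]$.

Replacing $\hat\omega$ by $\omega$ changes the joint law of the data and $t$ by at most $E|\hat\omega-\omega|/\epsilon_n=o(1)$ in total variation. After this replacement, and given $U$, the value $t$ is nonrandom and the noise level is $v+\epsilon_nU$. Since $f$ is Lipschitz, this change of level alters its root risk by $O(\epsilon_n\sqrt r)=o(\sqrt H)$. Part (ii) now applies. ∎

#### A2.2 Proofs of the Results in Section 2.3

**Proof of Theorem 2.** Put

$$
H_\pi=E_\pi\|\mu\|_W^2,\qquad a=\tfrac12(T/H)^{1/2},\qquad \lambda_0=1+(1+\epsilon)H_\pi/q,\qquad \theta_0=2\lambda_0^2a^2.
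$$

Then $\lambda_0=O(1)$ and $\theta_0\asymp1/H$.

*Step 1: the noise level.* The function $d_\pi$ is nonincreasing and takes values in $[0,H_\pi]$. The interval $[1+s+\epsilon/2,\,1+s+\epsilon]$ contains order $H$ disjoint subintervals of length $\theta_0$. Hence it contains a point $\kappa$ with

$$
d_\pi(\kappa)-d_\pi(\kappa+\theta_0)=O(1).\tag{A5}
$$

Fix $\omega=1/(\kappa-s)$, so that $(x,\tilde x)$ measures $\mu$ with precision $\kappa$. Write $\bar d=d_\pi(\kappa)$, $\bar\mu=E(\mu\mid x,\tilde x)$ and $\bar e=x-\bar\mu=E(e_1\mid x,\tilde x)$.

*Step 2: the least favorable direction.* We have

$$
E\|x\|_W^2=H_\pi+\omega q,\qquad E\langle x,\bar e\rangle_W=\omega q,\qquad E\|\bar e\|_W^2=\omega q-\bar d .
$$

Thus $E\|x-\lambda\bar e\|_W^2$ is minimized at $\lambda=\omega q/(\omega q-\bar d)$. For this $\lambda$, the vector $\phi=x-\lambda\bar e$ satisfies

$$
E\|\phi\|_W^2=H_\pi-\frac{\bar d}{1-\bar d/(\omega q)}\le\mathcal I\{d_\pi(1+s+\epsilon)\}+o(H).\tag{A6}
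$$

The inequality uses $\omega\le1$ and $\bar d\ge d_\pi(1+s+\epsilon)$. Comparison with scalar multiples of $x$ gives $\bar d\le H_\pi\omega q/(H_\pi+\omega q)$. Hence $1\le\lambda\le\lambda_0$.

Let $\varsigma^2=1-H^{-1/2}$. For $|\beta|\le a$, take $u\sim N(0,\varsigma^2\tau I)$ and $e_2=-\lambda\beta e_1+\varsigma Z'$, with $Z'$ an independent standard normal vector. Here $1-\omega$ is bounded away from zero, $\rho^2=O(1/H)$, and $1-\sigma^2=H^{-1/2}-O(1/H)$. So $\Omega\preceq I_2$ for large $n$. In this submodel, the law of $(x,\tilde x)$ is free of $\beta$, and

$$
y=\beta\phi+\beta\lambda(\mu-\bar\mu)+\varsigma V^{1/2}Z,\tag{A7}
$$

with $Z$ independent of $(\mu,x,\tilde x)$.

*Step 3: reduction to a regression.* Let $\mathbb P_\beta$ be the law of $(x,\tilde x,y)$ under (A7). Let $\mathbb Q_\beta$ be its law when the middle term is deleted.

Condition on $(x,\tilde x)$. After subtracting $\beta\phi$ and multiplying by $W^{1/2}/\varsigma$, the two laws of $y$ become those of $\sqrt\theta X+Z$ and $Z$. Here

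$$
X=\operatorname{sign}(\beta)\,W^{1/2}(\mu-\bar\mu),\qquad \theta=\beta^2\lambda^2/\varsigma^2\le\theta_0 .
$$

Their Kullback–Leibler divergence equals $\theta E\|X\|^2/2$ minus the mutual information between $X$ and $\sqrt\theta X+Z$. By (F3), it is at most $\theta\{M(0)-M(\theta)\}/2$.

Now average over $(x,\tilde x)$. The mean of $M(0)$ is $\bar d$. Since $W\preceq I$, observing $\sqrt\theta W^{1/2}\mu+Z$ is no more informative than observing $\sqrt{\theta_0}\,\mu+Z$. So the mean of $M(\theta)$ is at least $d_\pi(\kappa+\theta_0)$. By (A5),

$$
\sup_{|\beta|\le a}\operatorname{KL}(\mathbb P_\beta,\mathbb Q_\beta)=O(1/H).
$$

By Pinsker's inequality, the total variation distance tends to zero uniformly in $\beta$.

*Step 4: conclusion.* Clip any estimator to $[-a,a]$. The loss $H(\hat\beta-\beta)^2$ of the clipped estimator is at most the truncated loss of the original one. In particular, it is bounded by $T$. Its risks under $\mathbb P_\beta$ and $\mathbb Q_\beta$ therefore differ by $o(1)$.

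Under $\mathbb Q_\beta$, we have $y\mid x,\tilde x\sim N(\beta\phi,\varsigma^2V)$. The Fisher information is $E\|\phi\|_W^2/\varsigma^2$. The result follows from (F4) and (A6). ∎

Minimax predictors need not be stable. The next lemma removes this obstacle to applying Theorem 1.

**Lemma A1.** *Fix $0<a<a'$ and $\gamma\in(0,1)$. There is a constant $K$ such that, for all large $n$, some $K$-Lipschitz $f:\mathbb R^r\to\mathbb R^r$ satisfies $\|\nabla f\|_F^2\le KH$ and*

$$
\sup_{\mu\in\Theta}E\|f(\mu+\sqrt aZ)-\mu\|_W^2\le d(1/a')+\gamma H.
$$

**Proof.** Let $\mathcal B=\{\|\cdot\|_W^2\le2H\}$. It contains $\Theta$ for large $n$, and all losses within it are at most $8H$. Take a $\mathcal B$-valued $f_0$ whose maximal risk at variance $a'$ is $d_0\le d(1/a')+\gamma H$. It suffices to obtain risk $d_0+C\gamma H$ for an absolute constant $C$.

Put $\epsilon=(a'-a)/4$. For $0\le\chi\le1$ and $\bar\chi(w)=E\chi(w+\sqrt\epsilon Z)$, the Cauchy–Schwarz inequality gives

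$$
\bar\chi(w')^2\le\bar\chi(w)\exp(\|w-w'\|^2/\epsilon).\tag{A8}
$$

*Step 1: a randomized rule that rarely fails.* Given $w\sim N\{\mu,(a+\epsilon)I\}$, draw independent standard normal vectors and form

$$
w_0=w+\sqrt\epsilon Z,\qquad w_1=w_0+\sqrt\epsilon Z',\qquad w_2=w_0-(a+2\epsilon)Z'/\sqrt\epsilon .
$$

Then $w_1$ and $w_2$ are independent with mean $\mu$. Their variances per coordinate are $a+3\epsilon$ and $a_2=(a+2\epsilon)(a+3\epsilon)/\epsilon$.

Let $\theta=\epsilon\gamma^2/(256a_2)$ and $N=\lceil e^{2\theta H/\epsilon}\rceil$. Generate candidates $m_i=f_0(w_1+\sqrt\epsilon Z_i)$ for $i\le N$. Output the candidate that minimizes $\|w_2-m_i\|_W$.

Call a candidate good if its loss is at most $d_0+\gamma H$. By Markov's inequality, each is good with probability at least $\gamma/9$. Let $A$ be the set of $w_1$ for which this conditional probability is at least $\gamma/18$. Then $\Pr(w_1\in A)\ge\gamma/18$.

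By (F2), $\operatorname{dist}(w_1,A)^2<\theta H$ except with probability $(18/\gamma)e^{-\theta H/(4a')}$. In that case, (A8) shows that each candidate is good with conditional probability at least $(\gamma/18)^2e^{-\theta H/\epsilon}$. The conditional probability that none is good is then at most $\exp\{-(\gamma/18)^2e^{\theta H/\epsilon}\}$.

The loss of the output exceeds that of the best candidate by at most $4\max_i|\langle w_2-\mu,m_i\rangle_W|$. Given the candidates, each inner product is centered normal with variance at most $2a_2H$. So the excess is larger than $\gamma H$ with probability at most $2Ne^{-\gamma^2H/(64a_2)}$.

Say that the rule fails if its loss exceeds $d_0+2\gamma H$. We have shown that, for some constant $c>0$ and large $n$, it fails with probability at most $e^{-4cH}$ at every $\mu\in\Theta$.

*Step 2: robustness.* Let $\bar\chi_\mu(w)$ be the failure probability given the input $w$, and let $A_\mu=\{w:\bar\chi_\mu(w)\le e^{-2cH}\}$. Then $\Pr_\mu(w\notin A_\mu)\le e^{-2cH}$.

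The rule begins by adding noise, so (A8) applies to $\bar\chi_\mu$. Hence $\bar\chi_\mu(w)\le e^{-cH/2}$ whenever $\operatorname{dist}(w,A_\mu)^2\le c\epsilon H$. For such $w$, Jensen's inequality shows that the mean output $f_1(w)$ satisfies $\|f_1(w)-\mu\|_W^2\le d_0+3\gamma H$.

*Step 3: a uniformly continuous rule.* With $K_1=8/\sqrt{c\epsilon}$, define

$$
\Psi(m,w)=\sup_{\mu\in\Theta}\big\{\|m-\mu\|_W^2-K_1\sqrt H\operatorname{dist}(w,A_\mu)\big\},\qquad f_2(w)=\arg\min_m\Psi(m,w).
$$

We have $\Psi\{f_1(w),w\}\le d_0+3\gamma H$ for every $w$. Indeed, Step 2 covers the $\mu$ with $\operatorname{dist}(w,A_\mu)^2\le c\epsilon H$, and for all others the penalty exceeds $8H$. It follows that $\|f_2(w)-\mu\|_W^2\le d_0+3\gamma H$ for $w\in A_\mu$.

The function $\Psi(m,w)-\|m\|_W^2$ is convex in $m$. Therefore

$$
\Psi\{f_2(w'),w\}\ge\Psi\{f_2(w),w\}+\|f_2(w')-f_2(w)\|_W^2 .
$$

Add the same inequality with $w$ and $w'$ exchanged. Since $\Psi$ is $K_1\sqrt H$-Lipschitz in $w$, we obtain

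$$
\|f_2(w)-f_2(w')\|_W^2\le K_1\sqrt H\,\|w-w'\|.
$$

*Step 4: a stable rule.* On a maximal $(\gamma^2\sqrt H/K_1)$-separated subset of $\mathbb R^r$, the map $f_2$ is $(K_1/\gamma)$-Lipschitz into the $W$-norm. Extend this restriction by (F6). The extension differs from $f_2$ by at most $2\gamma\sqrt H$ everywhere. Its $W$-projection $f_3$ onto $\mathcal B$ thus has risk at most $d_0+C\gamma H$ at variance $a+\epsilon$.

Finally, put $f(w)=Ef_3(w+\sqrt\epsilon Z)$. This map is Lipschitz, and by Jensen's inequality it has the required risk at variance $a$. Since $\nabla f(w)=\epsilon^{-1/2}E\{f_3(w+\sqrt\epsilon Z)Z^{\mathsf T}\}$, Bessel's inequality gives $\|\nabla f\|_F^2\le\sup\|f_3\|^2/\epsilon=O(H)$. ∎

**Proof of Theorem 3.** By a diagonal argument, the upper and lower limits of $d(\kappa)/H$ both tend to $\delta$ as $\kappa\to1+s$. Scalar shrinkage gives $\delta\le1/(1+h)$. So $\iota\ge0$, with strict inequality exactly when $\delta<1/(1+h)$.

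For the lower bound, use (F5) to choose $\pi$ on $\Theta$ with $d_\pi(1+s+\epsilon)\ge d(1+s+\epsilon)-1$. Apply Theorem 2 and let $\epsilon\downarrow0$. This gives $\liminf_n\mathcal R_n(T)\ge(\iota+40/T)^{-1}$.

For the upper bound, assume $\iota>0$ and fix $v\in(1,2)$. Put $a=(1/v+s)^{-1}$. At noise level $v$, the pooled statistic $a(x'/v+\sqrt s\,\tilde x)$ has law $N(\mu,aI)$. Apply to it the predictor of Lemma A1, with $a'=va$ and $\gamma=v-1$. This predictor is stable, and its risk is at most $d\{1/(va)\}+(v-1)H$.

Condition (5) therefore holds when $v$ is close to one. Apply Theorem 1(iii) and let $v\downarrow1$. This gives $\limsup_n\mathcal R_n(T)\le1/\iota$. ∎

#### A2.3 Proofs of the Results in Section 3

**Proof of Theorem 4.** Let $\Delta=\beta-\beta_0$ and $c_0=\rho_0/\sigma_0^2$. Make the invertible transformation

$$
x^*=\frac{x-c_0(y-\beta_0x)}{\sqrt{\omega_*}},\qquad y^*=\frac{y-\beta_0x}{\sigma_0}.
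$$

The new data follow model (2) with

$$
\mu^*=\frac{(1-c_0\Delta)\mu}{\sqrt{\omega_*}},\quad
\beta^*=\frac{\Delta\sqrt{\omega_*}}{\sigma_0(1-c_0\Delta)},\quad
e_1^*=\frac{(1-c_0\Delta)e_1-c_0e_2}{\sqrt{\omega_*}},\quad
e_2^*=\frac{e_2}{\sigma_0(1-c_0\Delta)} .
$$

At $\Delta=0$, the covariance $\Omega_0$ is mapped to $I_2$. Hence, for some $\epsilon_n\to0$, the transformed parameter set lies between two sets:

- the inner set has $|\beta^*|\le H^{-1/3}$, $\mu^*\in\Theta/\sqrt{\omega_*}$ and $\Omega^*\preceq(1-\epsilon_n)I_2$;
- the outer set has $\mu^*$ within distance $\epsilon_n\sqrt H$ of $\Theta/\sqrt{\omega_*}$ and $\Omega^*\preceq(1+\epsilon_n)I_2$.

Rescale the data by $(1\mp\epsilon_n)^{-1/2}$ in the two cases. By Lemma A1, two classes at Hausdorff distance $o(\sqrt H)$ satisfy the continuity condition together and have the same $\delta$.

Theorem 3 therefore applies to both sets, with strength $H^*=H/\omega_*$ and ratio $h/\omega_*$. The restriction on $\beta^*$ is harmless, because Theorem 2 uses only $|\beta^*|=O(H^{-1/2})$. Finally, for estimators clipped to the parameter range,

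$$
H(\hat\beta-\beta)^2=\{\sigma_0^2+o(1)\}H^*(\hat\beta^*-\beta^*)^2 .\qquad∎
$$

**Proof of Theorem 5.** Keep the notation of Section A2.1. The matrix $\hat\Sigma$ is independent of $J$, and $\nu/m\to0$. Hence

$$
\operatorname{tr}\{(\hat\Sigma-\Sigma)WJ\}=o_P(\sqrt H),\qquad \operatorname{tr}\{(\hat\Sigma-\Sigma)W\}=o_P(\sqrt q).
$$

It follows that $b=O_P(\sqrt{H/q})$ and $\|D\|_F=O_P(\sqrt H)$. Since $\operatorname{tr}(\hat\Sigma D)=0$, we also get

$$
\operatorname{tr}(\Sigma D)=o_P(\sqrt H),\qquad |\operatorname{tr}D|\le|\operatorname{tr}(\Sigma D)|+\eta\sqrt r\,\|D\|_F=o_P(\sqrt{qH}).
$$

Equation (A1) remains valid, now with $S=\omega\Sigma+t^2I$. It shows that $e_1^{\mathsf T}g$, $e_2^{\mathsf T}g$ and $z^{\mathsf T}g-t\operatorname{tr}D$ are $O_P(\sqrt H)$. Thus $b\langle e',k\rangle_W=o_P(H)$. Moreover, $\|e'\|_W^2=vq\{1+o_P(1)\}$. Step 2 of that proof is therefore unchanged, and so is the consistency of $\hat\rho$.

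Apply (A1) to $a=e_2-\rho z/t$, for which $Q=\rho(\Sigma-I)$. With $\zeta_0=a_0+\Sigma\hat Lu$, we obtain

$$
\begin{aligned}
(\hat\beta-\beta)\,x^{\mathsf T}g&=\zeta^{\mathsf T}g+\rho\operatorname{tr}D+o_P(\sqrt H)\\
&=\zeta_0^{\mathsf T}g+\rho\operatorname{tr}(\Sigma D)+o_P(\sqrt H)=\zeta_0^{\mathsf T}g+o_P(\sqrt H).
\end{aligned}
$$

The vector $\zeta_0$ is independent of $g$. If $v\ge1$, then $\operatorname{cov}(\zeta_0)\preceq\operatorname{cov}(\zeta)\preceq\{1+O(\eta)\}V$. The rest of Step 3 applies. ∎

#### A2.4 Proofs of the Results in Section 4

**Proof of Corollary 1.** The prior $N\{0,(H/r)I\}$ gives $\Theta$ probability tending to one, and it has $d_\pi(\kappa)/H\to1/(1+\kappa h)$. Since the loss is bounded, Theorem 2 gives the lower bound $1+1/(sh)$.

For $s>0$, the error of the ratio is $\tilde x^{\mathsf T}e_2/\tilde x^{\mathsf T}x$. The denominator is $\sqrt sH\{1+o_P(1)\}$. Given $\tilde x$, the numerator is centered with variance at most $\|\tilde x\|^2=(sH+r)\{1+o_P(1)\}$. This gives the matching upper bound. ∎

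**Proof of Corollary 2.** (i) It suffices to show that $d(1/2)\le2qH/(H+2q)-cH$ for some $c>0$ and all large $n$. Lemma A1 with $a'=2$ and $a=v$ close to $2$ then gives (5), and Theorem 1(iii) applies.

Suppose not. By (F5), along a subsequence $H/q\to h>0$ and there are priors on $\Theta$ with $d_\pi(1/2)=2qH/(H+2q)+o(p)$. Let $w=\mu+\sqrt2Z$. The linear rule $hw/(h+2)$ has the same risk up to $o(p)$. Hence

$$
E\|E(\mu\mid w)-hw/(h+2)\|^2=o(p).
$$

By Stein's identity, $E(\mu^{\mathsf T}F)=E(w^{\mathsf T}F)-2E(\operatorname{div}F)$. So every Lipschitz field $F(w)$ with $\sup\|F\|^2=O(p)$ satisfies

$$
E(w^{\mathsf T}F)-(h+2)E(\operatorname{div}F)=o(p).
$$

Let $\ell_j$ be the $j$th row of $L^{-1}$, scaled to unit length, so that $\ell_j^{\mathsf T}\mu$ is proportional to $\alpha_j$. Take $F(w)=\sum_j\ell_j\sin(\theta\ell_j^{\mathsf T}w)$. Since the diagonal entries of $R^{-1}$ are at least one, $\|F\|^2\le\|R^{-1}\|p$.

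For $\varphi(\theta)=p^{-1}\sum_jE\cos(\theta\ell_j^{\mathsf T}w)$, the last display says that $\varphi'(\theta)+(h+2)\theta\varphi(\theta)\to0$ uniformly in $\theta$. As $\varphi(0)=1$, we get $\varphi(\theta)\to e^{-(h+2)\theta^2/2}$. Removing the noise factor $e^{-\theta^2}$ gives

$$
p^{-1}\sum_jE\cos(\theta\ell_j^{\mathsf T}\mu)\to e^{-h\theta^2/2}.
$$

Average over $\theta\sim N(0,A)$. The left side becomes $p^{-1}\sum_jE\exp\{-A(\ell_j^{\mathsf T}\mu)^2/2\}\ge\pi_0$. The right side becomes $(1+hA)^{-1/2}$. This is a contradiction for large $A$.

(ii) Here $h=0$, so it suffices to show that $d(\kappa)/H\to\min(1,\theta/\kappa)$ for each $\kappa>0$. The upper bound follows from the zero predictor and from the minimax risk $\{2+o(1)\}k\log(p/k)/\kappa$ for $k$-sparse means (Johnstone, 2019, Chapter 8).

For the lower bound, we use a fact from the same chapter. A single spike of squared height $2(1-\epsilon)\log N/\kappa$, placed uniformly among $N\to\infty$ coordinates, has Bayes risk asymptotic to its squared height. Take $N=\lfloor(p-1)/k\rfloor$. Put independent such spikes in as many disjoint blocks as possible, subject to using at most $k-1$ blocks and total squared norm at most $H$. Put the remaining squared norm on the last coordinate. This prior is supported on $\Theta$, and its Bayes risk divided by $H$ tends to $\min\{1,(1-\epsilon)\theta/\kappa\}$. Let $\epsilon\downarrow0$. ∎

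**Proof of Corollary 3.** (i) Let $\kappa=1+s$, and let $w^*$ attain $d^*$. Apply Theorem 2 to $\alpha\sim N\{0,\operatorname{diag}(w^*)\}$. Its Bayes risk at precision $\kappa+\epsilon$ is at least $d^*-\epsilon\|\Lambda_{w^*}\|H$. Since $\|\Lambda_{w^*}\|$ is bounded, this gives the lower bound.

For the upper bound, the linear predictor with matrix $M$ has average risk

$$
\operatorname{tr}\{W(I-M)\Lambda_w(I-M)^{\mathsf T}\}+\kappa^{-1}\operatorname{tr}(WMM^{\mathsf T})
$$

at precision $\kappa$. This is affine in $w$. Its minimum over $M$ is the smooth function of $w$ that is maximized in the definition of $d^*$.

For $M^*=\kappa\Lambda_{w^*}(I+\kappa\Lambda_{w^*})^{-1}$, the affine function is tangent to that minimum at $w^*$. By first-order optimality, it is at most $d^*$ on all of $\mathcal V$. Applied to the pooled statistic at noise level $v>1$, this predictor has average risk at most $d^*+(v-1)O(H)$.

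A quadratic form in $\alpha$ whose matrix has bounded norm has variance $O(p)$. So with probability tending to one, uniformly over the laws of $\alpha$, both $\|\mu\|_W^2$ and the risk given $\mu$ are within $p^{3/4}$ of their means. Apply Theorem 1(iii) on the set of such $\mu$, and let $v\downarrow1$.

(ii) Use the equality in (A6) with $\omega=1$ and $\mu\sim N(0,\Lambda_w)$. Since $\mathcal I$ is decreasing,

$$
\mathcal I(d^*)=\min_{w\in\mathcal V}\min_\lambda\operatorname{tr}\{W(I+\Lambda_w-\lambda I)^2(I+\Lambda_w)^{-1}\}\asymp\min_{w\in\mathcal V}\min_\lambda\|\Lambda_w-\lambda I\|_F^2 .
$$

Let $\bar w$ be the mean of the $w_j$. Then $\bar w\asymp1$. Because $r=p$,

$$
\min_\lambda\|\Lambda_w-\lambda I\|_F^2=\sum_j(w_j-\bar w)^2+\sum_{i\ne j}w_iw_jR_{ij}^2 .
$$

The constant vector gives the upper bound. For the lower bound, at most $4\bar w^{-2}\sum_j(w_j-\bar w)^2$ indices have $w_j<\bar w/2$, and each row satisfies $\sum_jR_{ij}^2\le\|R\|$. Therefore

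$$
\sum_{i\ne j}R_{ij}^2\le\frac{4}{\bar w^2}\sum_{i\ne j}w_iw_jR_{ij}^2+\frac{8\|R\|}{\bar w^2}\sum_j(w_j-\bar w)^2 .\qquad∎
$$
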